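# SPECTRAL REFLECTION INFORMATION WITHOUT FOURIER UNIQUENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sine features can distinguish a distribution from its mirror image even when it has no moments. The spectral projection theorem of Anonymous (2026) measures how much of the distinction a finite frequency bank captures, bounds the testing information from it, and shows that dense frequencies capture everything. The last assertion was proved by citing uniqueness of Fourier transforms, a result it also implies. We prove the full theorem directly from two elementary limits: a threshold is a limit of explicit polynomials, and thresholding a slowly oscillating sine gives a half-line. The proof needs no inversion formula, smoothing kernel, Weierstrass theorem, or infinite-dimensional projection.

## 1 INTRODUCTION

A distribution and its reflection give the same mean to every bounded even statistic. In the replicated-aggregate model of Anonymous (2026), pair differences therefore leave the orientation of a response law undecided, and sine features of a triple contrast are used to choose it. Theorem 6 of that paper describes what these features can achieve. It links spectral signal to intrinsic reflection information, and we take it as the paper's main theorem.

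The theorem consists of a projection identity, an information bound, and a limit over growing frequency banks. The first two are short calculations. The difficulty lies in the third. Its existing proof takes an odd function orthogonal to all the sines, forms a signed measure from it, and invokes Fourier uniqueness. Hilbert-space duality then gives density of the sine span.

We instead approximate the posterior probability of the positive orientation. For fixed $c$ and $a$, the sign of $\sin((c-a)/n)$ eventually equals the sign of $c-a$. A polynomial device of Kuhn (1964) extracts this sign using only products and the operation $u\mapsto1-u$. Both operations preserve trigonometric polynomials with values in $[0,1]$. On indicators they are intersection and complement, so they also carry the approximation from half-lines to Borel sets.

**Contributions.** We prove a short approximation lemma (Section 3) and deduce the whole theorem for arbitrary laws and possibly singular feature matrices (Section 4). The only limit theorem used is bounded convergence. The simplification is in the third assertion; the arguments for the first two are classical (Section 5). Appendix A shows that the citation we remove is itself a consequence of the theorem. Appendix B proves the source's two basic testing guarantees for completeness.

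## 2 TESTING A LAW AGAINST ITS REFLECTION

### 2.1 LAWS AND FEATURES

Let $P_+$ be any Borel probability measure on $\mathbb R$, and let $P_-=\mathcal RP_+$ be its image under $c\mapsto-c$. Put

$$\overline P=\frac{P_++P_-}{2},\qquad \frac{dP_\pm}{d\overline P}=1\pm\mathfrak r .$$

Reflection preserves $\overline P$ and exchanges the two densities, so we may take $\mathfrak r$ to be an odd Borel function with values in $[-1,1]$. Unmarked expectations, norms, and inner products refer to $\overline P$ and real $L^2(\overline P)$. The affinity, information, and complete energy are

$$\rho=\mathbb E\sqrt{1-\mathfrak r^2},\qquad \mathcal I=-\log\rho,\qquad \mathcal A_*=\mathbb E\,\mathfrak r^2 .$$

For a finite bank $\mathcal T=\{t_1,\dots,t_m\}$, set

$$h(c)=(\sin t_1c,\dots,\sin t_mc)^\top,\qquad \mu=\mathbb E_+h,\qquad K=\mathbb E_+[hh^\top],\qquad \mathcal A_{\mathcal T}=\mu^\top K^\dagger\mu .$$

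We use only one property of the Moore–Penrose inverse, namely $KK^\dagger K=K$. Let $\Pi_{\mathcal T}$ denote orthogonal projection onto the finite-dimensional span of the coordinates of $h$.

### 2.2 REFLECTION STRUCTURE AND THE THEOREM

The functions $h$ and $\mathfrak r\,hh^\top$ are bounded and odd, so they have mean zero under $\overline P$. Since $dP_+=(1+\mathfrak r)\,d\overline P$, it follows that

$$\mu=\mathbb E[\mathfrak r h],\qquad K=\mathbb E[hh^\top]. \tag{1}$$

We set $-\log0=+\infty$. The supremum below is read as zero if $K=0$.

**Theorem 1** (Anonymous, 2026, Theorem 6)**.** *For every $P_+$ and every finite bank $\mathcal T$,*

$$\mathcal A_{\mathcal T}=\|\Pi_{\mathcal T}\mathfrak r\|^2=\sup_{w:\,w^\top Kw>0}\frac{(w^\top\mu)^2}{w^\top Kw},\qquad \mathcal A_*-\mathcal A_{\mathcal T}=\|\mathfrak r-\Pi_{\mathcal T}\mathfrak r\|^2. \tag{2}$$

*Moreover, $0\le\mathcal A_{\mathcal T}\le\mathcal A_*\le1$ and*

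$$-\tfrac12\log(1-\mathcal A_{\mathcal T})\le-\tfrac12\log(1-\mathcal A_*)\le\mathcal I\le-\log(1-\mathcal A_*). \tag{3}$$

*For finite banks $\mathcal T_1\subseteq\mathcal T_2\subseteq\cdots$ whose union is dense in $(0,\infty)$, the energies $\mathcal A_{\mathcal T_n}$ increase to $\mathcal A_*$.*

## 3 APPROXIMATION BY THRESHOLDED SINES

A *trigonometric polynomial* is a finite real linear combination of the functions $\cos tc$ and $\sin tc$, with arbitrary real frequencies $t\ge0$. The product-to-sum formulas show that a product of two such polynomials is another one.

**Lemma 2** (Bounded approximation)**.** *Every Borel function $p:\mathbb R\to[0,1]$ is an $L^2(\overline P)$ limit of trigonometric polynomials with values in $[0,1]$.*

*Proof.* Let $\mathcal C$ be the class of Borel functions $\mathbb R\to[0,1]$ that are such limits. It contains $1$ and is closed under $p\mapsto1-p$ and finite averages. It is closed under products because $|pq-p'q'|\le|p-p'|+|q-q'|$ for numbers in $[0,1]$. It is closed under pointwise limits by bounded convergence. Hence $\mathcal B=\{B:\mathbf 1_B\in\mathcal C\}$ is a $\sigma$-algebra.

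For $u\in[0,1]$, Bernoulli's inequality and $1-x\le e^{-x}$ give

$$1-k(2u)^k\le(1-u^k)^{k2^k}\le e^{-k(2u)^k}.$$

The middle term therefore tends to $\mathbf 1\{u<\frac12\}$ as $k\to\infty$. Fix $a\in\mathbb R$ and take $u_n(c)=\frac12\big(1+\sin\frac{c-a}{n}\big)$, which belongs to $\mathcal C$. At every $c$,

$$\lim_{n\to\infty}\lim_{k\to\infty}\big(1-u_n(c)^k\big)^{k2^k}=\lim_{n\to\infty}\mathbf 1\Big\{\sin\frac{c-a}{n}<0\Big\}=\mathbf 1\{c<a\}. \tag{4}$$

Thus $\mathcal B$ contains every half-line $(-\infty,a)$, and so every Borel set. Finally, $p=\lim_k\frac1k\sum_{j=1}^k\mathbf 1\{p\ge j/k\}$ belongs to $\mathcal C$. □

The limits in Equation (4) hold everywhere, including at $c=a$, and all the functions stay in $[0,1]$. Atoms and heavy tails therefore need no separate treatment.

## 4 PROOF OF THE SPECTRAL PROJECTION THEOREM

*Proof of Theorem 1.* **Finite banks.** Write $\Pi_{\mathcal T}\mathfrak r=v^\top h$. The residual is orthogonal to each coordinate of $h$, so Equation (1) gives $\mu=Kv$. Hence

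$$\mathcal A_{\mathcal T}=v^\top KK^\dagger Kv=v^\top Kv=\|\Pi_{\mathcal T}\mathfrak r\|^2 .$$

The quotient in Equation (2) equals $\langle w^\top h,v^\top h\rangle^2/\|w^\top h\|^2$. By Cauchy–Schwarz it is at most $\|v^\top h\|^2$, and $w=v$ attains this value whenever it is nonzero. Pythagoras gives the remaining identity in Equation (2). Since $|\mathfrak r|\le1$, we obtain $0\le\mathcal A_{\mathcal T}\le\mathcal A_*\le1$.

**Information bounds.** The variable $Y=\sqrt{1-\mathfrak r^2}$ lies in $[0,1]$, so $(\mathbb EY)^2\le\mathbb EY^2\le\mathbb EY$. That is,

$$\rho^2\le1-\mathcal A_*\le\rho. \tag{5}$$

Taking logarithms and using $\mathcal A_{\mathcal T}\le\mathcal A_*$ proves Equation (3).

**Growing banks.** By Equation (2), $\mathcal A_*-\mathcal A_{\mathcal T_n}$ is the squared distance from $\mathfrak r$ to the $n$th sine span, so it is nonincreasing. The posterior $p=(1+\mathfrak r)/2$ satisfies $\mathfrak r(c)=p(c)-p(-c)$. Given $\epsilon>0$, Lemma 2 provides a trigonometric polynomial $g$ with $\|p-g\|<\epsilon/2$. Then

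$$f(c)=g(c)-g(-c)$$

is a finite combination of sines with positive frequencies, and $\|\mathfrak r-f\|<\epsilon$ by symmetry of $\overline P$.

The map $t\mapsto\sin(t\,\cdot)$ is continuous in $L^2(\overline P)$ by bounded convergence. We may therefore move the frequencies of $f$ into $\bigcup_n\mathcal T_n$ while keeping $\|\mathfrak r-f\|<\epsilon$. These finitely many frequencies lie in $\mathcal T_n$ for all large $n$, and then $\mathcal A_*-\mathcal A_{\mathcal T_n}<\epsilon^2$. □

Table 1 records what has changed. The two proofs are of similar printed length, but the earlier one still needs a proof of Fourier uniqueness, whereas ours includes the approximation step in full.

Table 1: **Ingredients of the two proofs.**

| Step | Anonymous (2026) | This proof |
|---|---|---|
| Singular $K$ | Check that $\mu$ is orthogonal to $\ker K$ | Substitute $\mu=Kv$ |
| Information bounds | Jensen and $\sqrt x\ge x$ on $[0,1]$ | Same inequalities |
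| Sines suffice | Fourier uniqueness for signed measures, cited | Lemma 2, proved |
| Passage to the limit | Trivial orthogonal complement implies density | Compare with one approximant |

## 5 RELATED WORK

**Projection and reflection information.** The statement of Theorem 1 and our notation come from Anonymous (2026), the closest earlier work. Falasco et al. (2020) had used Cauchy–Schwarz to optimize the ratio of squared mean to second moment over a subspace of observables. For observables that are odd under an involution, they identify $\mathfrak r$ as the optimizer and $\mathcal A_*$ as the optimum. Nguyen et al. (2009) relate the same divergence, triangular discrimination, to least-squares classification. The right inequality in Equation (5) is a classical comparison with Hellinger distance (see Topsøe, 2000), and the left appears in Nishiyama (2022, Equation 28).

**Uniqueness of characteristic functions.** Standard routes to uniqueness use Lévy's inversion formula (Billingsley, 1995, Theorem 26.2), Gaussian smoothing (see Döbler, 2021), or Stone–Weierstrass approximation (see Lo, 2018). They require, respectively, the Dirichlet integral, the Gaussian transform, or uniform approximation with control of the tails. Each would be followed by the duality argument to reach Theorem 1. Lemma 2 replaces both stages.

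**Elementary approximation.** Density of trigonometric polynomials in $L^2$ of a finite measure is classical. It follows, for example, from Dynkin's multiplicative system theorem, whose usual proof uses Weierstrass approximation to reach indicators. Our passage through a $\sigma$-algebra follows that pattern. The threshold polynomial is due to Kuhn (1964), who used $(1-u^k)^{2^k}$ and Bernoulli's inequality to prove the Weierstrass theorem; see also Brosowski & Deutsch (1981). Our extra factor $k$ settles the value at $u=\frac12$. Classes of $[0,1]$-valued functions closed under products and $u\mapsto 1-u$ were studied by Jewett (1963). What we add is the direct application of the threshold to slow sines, which reaches the posterior without first approximating continuous functions uniformly.

## 6 CONCLUSION

The spectral projection theorem follows from finite-dimensional least squares, two moment inequalities for a variable in $[0,1]$, and Equation (4). That equation also explains why sines lose no reflection information: the signs of slow shifted sines locate an observation relative to every threshold, and products of sinusoids remain linear combinations of sinusoids.

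## A THE THEOREM IMPLIES FOURIER UNIQUENESS

Neither appendix is used in the proof of Theorem 1. This one shows why the cost of Fourier uniqueness should be counted when comparing proofs.

**Corollary 3** (Uniqueness)**.** *Probability laws $P$ and $Q$ on $\mathbb R$ with the same characteristic function are equal.*

*Proof.* Let $a$ be an atom of neither law, and let $P_a,Q_a$ be their translates by $-a$. The law $P_+=(P_a+\mathcal RQ_a)/2$ has a real characteristic function, so $\mu=0$ for every bank. Theorem 1 gives $\mathcal A_*=0$, so $P_+$ is symmetric. Since it has no atom at zero,

$$1=2P_+((-\infty,0])=P((-\infty,a])+1-Q((-\infty,a]).$$

The distribution functions of $P$ and $Q$ thus agree off a countable set, and everywhere by right continuity. □

## B TESTING GUARANTEES

The next two statements are Theorem 5 and Proposition 2 of Anonymous (2026). Their proofs use standard arguments.

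### B.1 OPTIMAL ERROR

**Proposition 4** (Accumulated information)**.** *The coefficient $Z(s)=\mathbb E[(1+\mathfrak r)^s(1-\mathfrak r)^{1-s}]$, $0<s<1$, is smallest at $s=\frac12$. Suppose independent observations share one unknown orientation, and $N_b$ of them come from a design with information $\mathcal I_b$. Their total information is $\mathcal I_{\rm tot}=\sum_bN_b\mathcal I_b$, and the equal-prior Bayes error $R^*$ obeys*

$$\frac{1-\sqrt{1-e^{-2\mathcal I_{\rm tot}}}}2\le R^*\le\frac12e^{-\mathcal I_{\rm tot}}.$$

*Proof.* Reflection gives $Z(s)=Z(1-s)$. The arithmetic mean of these two integrands is at least their geometric mean $\sqrt{1-\mathfrak r^2}$, so $Z(s)\ge Z(\frac12)$. The affinity integral factors over independent observations, which gives the formula for $\mathcal I_{\rm tot}$.

Now let $\overline P$, $\mathfrak r$, and $\rho=e^{-\mathcal I_{\rm tot}}$ refer to the two product laws. The proof of Equation (5) applies on any sample space, so

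$$1-\rho\le\mathbb E\,\mathfrak r^2\le\mathbb E|\mathfrak r|\le(\mathbb E\,\mathfrak r^2)^{1/2}\le\sqrt{1-\rho^2}.$$

Substitute these bounds into $R^*=\frac12\mathbb E\min(1+\mathfrak r,1-\mathfrak r)=\frac12(1-\mathbb E|\mathfrak r|)$. □

### B.2 ERROR OF A FIXED SCORE

The following proof is the argument of Hoeffding (1963) written as a product.

**Proposition 5** (Sign test)**.** *Fix $w$ with $a=w^\top\mu>0$, and let $C_1,\dots,C_N$ be independent draws from one of $P_\pm$. Under either law, the sign of $\sum_nw^\top h(C_n)$ selects the wrong orientation with probability at most $\exp(-Na^2/(2\|w\|_1^2))$, where $\|w\|_1=\sum_q|w_q|$.*

*Proof.* By reflection it suffices to work under $P_+$ and count ties as errors. The variables $X_n=w^\top h(C_n)/\|w\|_1$ lie in $[-1,1]$ and have mean $b=a/\|w\|_1$. If $b=1$, the error probability is zero. Otherwise, concavity of the logarithm gives

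$$1-bx\ge(1-b)^{(1+x)/2}(1+b)^{(1-x)/2},\qquad |x|\le1.$$

The positive variable $\prod_n(1-bX_n)$ is therefore at least $(1-b^2)^{N/2}$ whenever $\sum_nX_n\le0$. Its mean is $(1-b^2)^N$. Markov's inequality bounds the error probability by $(1-b^2)^{N/2}\le e^{-Nb^2/2}$. □
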